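# Integral dual solutions of implicit totally dual integral systems are hard to find

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral optimal dual solution of an explicitly listed totally dual integral system with an integral matrix can be found in polynomial time. For a system given by a separation oracle, the ellipsoid method finds a fractional one. We show that these two results cannot be combined. There are totally dual integral systems $Ax\le \mathbf 1$ in $N$ variables, with $A$ a 0–1 matrix and every inequality defining a facet, for which finding an integral optimal dual solution takes $2^{\Omega(N)}$ oracle calls. When the inequalities are given by the paths of a labelled acyclic digraph, a polynomial algorithm exists if and only if P = NP, and testing total dual integrality is $\Pi_2^p$-complete. The search lower bounds extend to integral proofs of infeasibility, and to 0–1 packing and covering systems with general integral right-hand sides.

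*total dual integrality \* Hilbert bases \* ellipsoid method \* computational complexity*

## 1. Introduction

Consider a rational system $Ax\le b$ and the dual pair of linear programs

$$\max\{wx:\ Ax\le b\}=\min\{yb:\ yA=w,\ y\ge 0\}.\tag{1}$$

Following Edmonds and Giles [7], the system is *totally dual integral* (TDI) if some optimal $y$ is integral whenever $w$ is integral and (1) is finite. In applications this $y$ is a combinatorial object, such as a packing of cuts or a colouring, and one wants to construct it.

Applegate, Cook and McCormick [1] showed that a feasible TDI system with $A$ integral also has integral proofs of infeasibility. If it becomes infeasible when a set $T$ of inequalities is required to hold with equality, then there is an integral $y$ with

$$yA=0,\qquad yb<0,\qquad y_i\ge -1\ \ (i\in T),\qquad y_i\ge 0\ \ (i\notin T).\tag{2}$$

The test for total dual integrality that they derive relies on the algorithm of Chandrasekaran [3], which finds an integral optimal $y$ in (1) in polynomial time when the inequalities are listed.

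Many important TDI systems, however, have exponentially many inequalities, as the feedback set systems in [1] may. Given a separation oracle, the ellipsoid method still yields an optimal $y$ (Grötschel, Lovász and Schrijver [9]; see also Dadush, Végh and Zambelli [4]), but this $y$ can be fractional. Integral solutions are obtained in [9] for arborescences, directed cuts and perfect graphs by arguments special to each problem. Is there a general method, so that a TDI theorem and a separation algorithm always give an algorithm for the integral dual?

We show that there is none. This holds unconditionally in the oracle model, and unless P = NP for concretely described systems. A separation oracle could trivially conceal redundant inequalities that an integral solution needs, but that is not the cause here. In our basic examples $A$ is a 0–1 matrix, $b$ and $w$ are all-ones vectors, every inequality defines a facet, and the optimal value is 2.

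Our oracle bound uses the matroids with which Lovász [12] and Jensen and Korte [11] proved matroid parity hard. Bérczi and Schwarcz [2] obtained an oracle lower bound for packing common bases of two matroids. Neither of these problems comes with a guarantee of total dual integrality, and our task is to supply such a guarantee without making the search easier. We do so with a cone in which a single integral vector accounts for every failure of integrality. Lattice polytopes with a prescribed finite number of nondecomposable points were constructed earlier by Higashitani [10]. A different promise, Chvátal rank one, is studied on the primal side by Del Pia [5].

Section 2 gives the construction and Section 3 the lower bounds. Section 4 transfers them to packing and covering systems, and Section 5 treats the recognition problem.

## 2. The construction

We write $\mathbf 1$ for an all-ones vector, and $\alpha^+$ and $\alpha^-$ for the positive and negative parts of $\alpha$. Sums of vectors may be empty and may repeat terms.

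Call a nonempty set $U$ of 0–1 vectors *roundable* if, for each integer $k\ge0$, every $p\in k\cdot\operatorname{conv}U$ is a convex combination of vectors $p'$ such that $\lfloor p\rfloor\le p'\le\lceil p\rceil$ and $p'$ is a sum of $k$ members of $U$. Cartesian products of roundable sets are roundable.

**Example 1.** A set $\{u,v\}$ is roundable: round $\lambda$ up and down in $\lambda u+(k-\lambda)v$.

**Example 2.** The incidence vectors of the independent sets of a matroid form a roundable set, as do those of its bases. Here $k\cdot\operatorname{conv}U$ is an integral polymatroid or its base face. Its intersection with an integral box is an integral polytope, and its integral points are sums of $k$ members of $U$ by the matroid union theorem (see [15, Chapters 42 and 44]).

Fix $n\ge2$, $q\ge0$ and roundable sets $U,V\subseteq\{0,1\}^{n+q}$. Only Section 5 needs $q>0$. A *tag* is a pair $\ell=(i,\varepsilon)$ with $1\le i\le n$ and $\varepsilon\in\{0,1\}$. A vector $u\in\{0,1\}^{n+q}$ *fits* this tag if $u_i=\varepsilon$.

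Put $N=3n+q+4$. Write vectors of $\mathbb R^N$ as $(c,t,u)$, where $c$ has four coordinates, $t$ has one for each tag, and $u$ has $n+q$. Let $A=A(U,V)$ be the 0–1 matrix with the following rows, where $e_\ell$ is a unit vector.

| Type | Row | $c$ | $t$ | Last part |
|---|---|---|---|---|
| 1 | $a_1(u)$ | $(1,0,1,0)$ | $0$ | any $u\in U$ |
| 2 | $a_2(v)$ | $(0,1,0,1)$ | $\mathbf 1$ | any $v\in V$ |
| 3 | $a_3(\ell,u)$ | $(1,0,0,1)$ | $e_\ell$ | any $u$ that fits $\ell$ |
| 4 | $a_4(\ell,u)$ | $(0,1,1,0)$ | $\mathbf 1-e_\ell$ | any $u$ that fits $\ell$ |

Let $K$ be the cone generated by the rows. The purpose of types 3 and 4 is to imitate a sum $a_1(u)+a_2(v)$. They can do this integrally when $u$ and $v$ fit a common tag, and they can always do it fractionally. Indeed, for any 0–1 vectors $u$ and $v$, fitting $\ell$ and $\ell'$ respectively,

$$(\mathbf 1,\mathbf 1,u+v)=\tfrac12\bigl(a_3(\ell,u)+a_4(\ell,u)+a_3(\ell',v)+a_4(\ell',v)\bigr).\tag{3}$$

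For $h\in\{0,1,2\}^q$, let $g(h)\in\mathbb Z^N$ have $h$ in its last $q$ coordinates and 1 elsewhere. By (3), $g(h)\in K$. When $q=0$, the only such vector is $\mathbf 1$.

To describe $K$, consider a vector $(c,t,u)$ with

$$c\ge0,\qquad c_1+c_2=c_3+c_4.\tag{4}$$

Define

$$k_1=(c_1-c_4)^+,\quad k_2=(c_4-c_1)^+,\quad k_3=\min\{c_1,c_4\},\quad k_4=\min\{c_2,c_3\}.$$

These are the unique nonnegative numbers satisfying $k_1k_2=0$ and

$$c=(k_1+k_3,\ k_2+k_4,\ k_1+k_4,\ k_2+k_3).$$

Put $\sigma=t-c_2\mathbf 1$, with the convention that $\sigma_{i0}=\sigma_{i1}=0$ for $i>n$.

**Lemma 1.** *Every $(c,t,u)\in K$ satisfies* (4) *and*

$$\sum_\ell\sigma_\ell=k_3-k_4,\qquad \sum_\ell\sigma_\ell^+\le k_3,\tag{5}$$

*and there is a $p\in k_1\operatorname{conv}U+k_2\operatorname{conv}V$ such that*

$$|\sigma_{i1}|\ \le\ u_i-p_i\ \le\ k_3+k_4-|\sigma_{i0}|\qquad(i=1,\dots,n+q).\tag{6}$$

**Proof.** Condition (4) holds for each row, and hence on $K$. Write the vector as a nonnegative combination of rows with as little weight as possible on type 1. By (3), types 1 and 2 are not both used. The total weight on type $j$ is therefore $k_j$.

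Let $s_\ell$ and $s'_\ell$ be the total weights on rows with tag $\ell$ of types 3 and 4. Then

$$t=k_2\mathbf 1+s+k_4\mathbf 1-s',$$

so $\sigma=s-s'$. This gives (5).

Let $p$ be the contribution of types 1 and 2 to $u$. The other rows contribute at least $s_{i1}+s'_{i1}$ and at most $k_3+k_4-s_{i0}-s'_{i0}$ to $u_i$, where these $s$-terms are read as 0 for $i>n$. Since $|\sigma_\ell|\le s_\ell+s'_\ell$, we obtain (6). □

**Lemma 2.** *An integral vector satisfying the conclusions of Lemma 1 is either a sum of rows of $A$, or such a sum plus one vector $g(h)$. In particular, it lies in $K$.*

**Proof.** Condition (6) confines $p$ to an integral box, and one of $k_1,k_2$ is zero. By roundability, we may take $p$ to be a sum of $k_1$ members of $U$ and $k_2$ members of $V$. Subtracting the corresponding rows leaves

$$w'=\bigl((k_3,k_4,k_4,k_3),\ \sigma+k_4\mathbf 1,\ u'\bigr),\qquad u'=u-p.$$

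We show that $w'$ is a sum of rows of types 3 and 4 unless it is some $g(h)$.

Put $k=k_3+k_4$ and

$$\mu=k_3-\sum_\ell\sigma^+_\ell=k_4-\sum_\ell\sigma^-_\ell .$$

For $i\le n$, put

$$r_{i1}=u'_i-|\sigma_{i1}|,\qquad r_{i0}=k-u'_i-|\sigma_{i0}|.$$

By (5) and (6), all these numbers are nonnegative integers. Since $k=2\mu+\sum_\ell|\sigma_\ell|$,

$$r_{i0}+r_{i1}=2\mu+\sum_{j\ne i}\bigl(|\sigma_{j0}|+|\sigma_{j1}|\bigr).\tag{7}$$

Suppose first that $\sum_\ell\lfloor r_\ell/2\rfloor\ge\mu$. Choose integers $\lambda_\ell$ with $0\le2\lambda_\ell\le r_\ell$ and $\sum_\ell\lambda_\ell=\mu$. For each tag $\ell$, take $\sigma^+_\ell+\lambda_\ell$ rows of type 3 and $\sigma^-_\ell+\lambda_\ell$ rows of type 4 with that tag, leaving their last parts unspecified. This gives $k_3$ rows of type 3 and $k_4$ of type 4, and their first two parts sum to those of $w'$.

In position $i$ of the last part, the tags prescribe $|\sigma_{i1}|+2\lambda_{i1}\le u'_i$ ones and $|\sigma_{i0}|+2\lambda_{i0}\le k-u'_i$ zeros. They prescribe nothing when $i>n$, and then $0\le u'_i\le k$ by (6). The remaining entries are free, so we can fill them in to obtain exactly $u'_i$ ones in each position $i$. The resulting rows sum to $w'$.

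Suppose now that $\sum_\ell\lfloor r_\ell/2\rfloor\le\mu-1$, so that $\mu\ge1$. By (7), the two tags of each index $i\le n$ contribute at least $\mu-1$ to this sum. They contribute at least $\mu$ unless $r_{i0}$ and $r_{i1}$ are both odd and add up to $2\mu$. This exception must therefore occur for every $i\le n$.

As $n\ge2$, equation (7) now forces $\sigma=0$, and $n(\mu-1)\le\mu-1$ forces $\mu=1$. Thus $k_3=k_4=1$ and $u'_i=1$ for all $i\le n$. Hence $w'=g(h)$ for some $h$. □

**Theorem 3.** *Let $A=A(U,V)$, with $U$ and $V$ roundable. Then*

(i) *every inequality of $Ax\le\mathbf 1$ defines a facet;*

(ii) *for $w=g(h)$ the value of* (1) *is 2, and the integral optimal dual solutions are exactly the pairs of rows $a_1(u),a_2(v)$ with $u+v=(\mathbf 1,h)$; and*

(iii) *$Ax\le\mathbf 1$ is TDI if and only if $(\mathbf 1,h)\in U+V$ for every $h\in\{0,1,2\}^q$.*

**Proof.** Every row has $c_1+c_2=1$. Distinct 0–1 vectors are vertices of their convex hull, so each row spans its own extreme ray of $K$. By Farkas' lemma no inequality is redundant. The polyhedron has the origin in its interior, and (i) follows.

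For the same reason, every $y\ge0$ with $yA=w$ has $y\mathbf 1=w_1+w_2$. So (1) is finite exactly for $w\in K$, and then every feasible $y$ is optimal.

An integral solution for $g(h)$ thus consists of two rows. Their first parts show that their types are 1 and 2, or 3 and 4. In the latter case their second parts show that they have the same tag $(i,\varepsilon)$. Their last parts then sum to $2\varepsilon\ne1$ in position $i$, which is impossible. This proves (ii), and (iii) follows from (ii) and Lemmas 1 and 2. □

For $q=0$, then, a single pair $u\in U$, $v\in V$ with $u+v=\mathbf 1$ makes the entire system TDI. In the language of Giles and Pulleyblank [8], it makes the rows a Hilbert basis.

## 3. Finding integral dual solutions

A *row oracle* for $A$ receives a rational vector $x$ and returns a row $a$ that maximizes $ax$, choosing the lexicographically largest in case of a tie. It is at least as strong as a separation oracle for $Ax\le\mathbf 1$. For a 0–1 matrix, one call also decides whether a given vector is a row.

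**Theorem 4.** *Let $m\ge2$ be even and $N=6m+4$. There is a family of TDI systems $Ax\le\mathbf 1$ in $N$ variables, with 0–1 matrices and with every inequality defining a facet, that has the following property. For every randomized algorithm making at most $Q$ calls to a row oracle, there is a system in the family on which it finds an integral optimal dual solution for $w=\mathbf 1$ with probability at most*

$$(Q+1)\Big/\binom{m}{m/2}.$$

**Proof.** Take $q=0$ and $n=2m$, and divide the $n$ positions into $m$ pairs. Let $V$ consist of the 0–1 vectors that are constant on each pair. It is roundable by Example 1. Let $Z$ be the set of members of $V$ with exactly $m$ ones, so that $|Z|=\binom m{m/2}$. Let $U_0$ consist of the 0–1 vectors with $m$ ones that are not in $Z$, and put $U_z=U_0\cup\{z\}$ for $z\in Z$.

Each $U_z$ is the set of bases of a matroid, as in [11, 12]. To check the exchange axiom, regard vectors as sets, and let $B,B'\in U_z$ and $i\in B\setminus B'$. If $|B'\setminus B|=1$, the exchange produces $B'$. Otherwise there are two candidates $B-i+j$ and $B-i+j'$, which differ in two positions. Distinct members of $Z$ differ in at least four, so one candidate is in $U_z$.

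By Example 2 and Theorem 3, each $A_z=A(U_z,V)$ gives a TDI system. Its only integral optimal dual solution for $w=\mathbf 1$ is the pair $a_1(z),a_2(\mathbf 1-z)$. Deleting the row $a_1(z)$ from $A_z$ leaves a matrix $A_0$ that does not depend on $z$.

We claim that, for each query $x$, the oracles of $A_z$ and $A_0$ disagree for at most one $z$. Suppose they disagree for distinct $z$ and $z'$. Order vectors $a$ first by $ax$ and then lexicographically. This total order is compatible with addition, and both $a_1(z)$ and $a_1(z')$ exceed every row of $A_0$.

Exchange an element of $z\setminus z'$ with one of $z'\setminus z$. The two resulting vectors $u,u'$ each split a pair, so they lie in $U_0$. But

$$a_1(u)+a_1(u')=a_1(z)+a_1(z'),$$

a contradiction. This proves the claim.

Now fix the random choices of the algorithm, and answer its first $Q$ queries from $A_0$. For all but $Q$ values of $z$, the run on $A_z$ is identical to this one, and its output is correct for at most one $z$. So the algorithm succeeds for at most $Q+1$ values of $z$. Averaging over the random choices gives the bound. □

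The oracle can be replaced by a very simple explicit description. Take an acyclic digraph with a source and a sink. Label its arcs with subsets of $\{1,\dots,N\}$, in such a way that the labels along any source–sink path are disjoint. The associated *path system* is

$$\sum\{x_j:\ j\text{ occurs in a label of }P\}\le1\qquad\text{for each source–sink path }P.\tag{8}$$

Separation is a longest path computation in an acyclic digraph. So by [9], we can decide in polynomial time whether (1) is finite and, if it is, find an optimal $y$ with at most $N$ nonzero entries.

We will use a standard reduction. Given such a $y$ for an integral $w$, put $\bar w=(y-\lfloor y\rfloor)A$. By complementary slackness, $y-\lfloor y\rfloor$ is optimal for $\bar w$. Hence

$$\bar w\in\{0,\dots,N\}^N,\ \text{ and the value of (1) for }\bar w\text{ is finite and less than }N.\tag{9}$$

Adding $\lfloor y\rfloor$ to an integral optimal dual solution for $\bar w$ gives one for $w$.

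**Lemma 5.** *From a 3-CNF formula $\varphi$ with $q\ge0$ distinguished variables, one can construct in polynomial time a path system of the form $A(U,V)x\le\mathbf 1$, with $U$ and $V$ roundable. It is TDI if and only if every assignment to the distinguished variables extends to a satisfying assignment. If $q=0$, each integral optimal dual solution for $w=\mathbf 1$ yields a satisfying assignment.*

**Proof.** We may assume that $\varphi$ has at least one clause, and three occurrences of literals in each clause. Use one of the first $n$ positions for each occurrence, and one of the last $q$ positions for each distinguished variable.

Every truth assignment gives a 0–1 vector recording the values in these positions. Let $U$ be the set of these vectors. It is a product of two-element sets, one for each variable.

Let $V$ consist of all 0–1 vectors with at least one zero among the three positions of each clause. It is a product of copies of $\{0,1\}^3\setminus\{\mathbf 1\}$ and $\{0,1\}$. Both sets are roundable by Examples 1 and 2.

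If $u\in U$, $v\in V$ and $u+v=(\mathbf 1,h)$, then $u$ has a 1 in each clause, so it comes from a satisfying assignment. If moreover $h=2\xi$ with $\xi\in\{0,1\}^q$, that assignment extends $\xi$. Conversely, if $u$ comes from a satisfying assignment extending $\lfloor h/2\rfloor$, then $(\mathbf 1,h)-u\in V$. Theorem 3 now gives both assertions.

Finally, the rows of type 1 form a product of sets with at most seven members each. So do the rows of type 2, and the rows of type 3 or type 4 with a given tag. Represent each product by bundles of parallel arcs placed in series, and join the $4n+2$ resulting digraphs in parallel. □

**Theorem 6.** *The following are equivalent:*

(i) *some polynomial-time algorithm finds an integral optimal dual solution for every TDI path system and every integral $w$ for which* (1) *is finite;*

(ii) *some polynomial-time algorithm does so when $w=\mathbf 1$ and every inequality defines a facet;*

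(iii) P = NP.

**Proof.** Clearly (i) implies (ii). Given (ii) and a formula $\varphi$, run the algorithm on the system of Lemma 5 with $q=0$, and stop it at its time bound. If $\varphi$ is satisfiable, the system is TDI and we obtain a satisfying assignment. Since an assignment can be checked, this decides satisfiability.

Given (iii), reduce $w$ to $\bar w$ as in (9). It remains to find a prescribed number of paths, fewer than $N$, whose rows sum to $\bar w$. This is an NP search problem. □

The difficulty remains within classes of systems that are all known to be TDI. Recall that an NP search problem is *total* if every instance has a solution [13].

**Corollary 7.** *Every total NP search problem has a polynomial-time map from its instances to TDI path systems such that an integral optimal dual solution for $w=\mathbf 1$ yields a solution of the instance in polynomial time.*

**Proof.** The Cook–Levin reduction gives a satisfiable 3-CNF formula whose satisfying assignments encode solutions. Apply Lemma 5 with $q=0$. □

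For example, there is a class of TDI systems with polynomial-time separation on which finding integral dual solutions would factor integers.

The proofs of infeasibility guaranteed by [1] are equally hard to find.

**Corollary 8.** *Adjoin $\mathbf 1x\le3$ to a TDI system $A(U,V)x\le\mathbf 1$ with $q=0$, and let $T$ consist of the new inequality. The enlarged system is TDI, and it is infeasible when $T$ is set to equality. Finding an integral solution of* (2) *for such systems takes $2^{\Omega(N)}$ row oracle calls in the worst case. For path systems it cannot be done in polynomial time unless* P = NP.

**Proof.** The original system implies $\mathbf 1x\le2$, which gives the first two statements. Let $\eta$ be the multiplier of the new inequality in an integral solution of (2), and let $y'\ge0$ consist of the other multipliers. Then $3\eta+y'\mathbf 1<0$ forces $\eta=-1$, so $y'A=\mathbf 1$. Thus $y'$ is an integral optimal dual solution for $w=\mathbf 1$, and the proofs of Theorems 4 and 6 apply. □

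These results also have a geometric form. When $A(U,V)x\le\mathbf 1$ is TDI, the convex hull $P$ of the rows is a 0–1 polytope with the *integer decomposition property*: each integral point of $kP$ is a sum of $k$ integral points of $P$. The lower bounds show that optimizing over such a polytope does not enable one to carry out the decomposition efficiently, even for $k=2$.

## 4. Packing and covering systems

So far the variables have been free. Adding $x\ge0$ can destroy total dual integrality, so further work is needed to reach the usual packing and covering forms. Throughout this section $q=0$, and the coordinates are ordered as in $(c,t,u)$.

**Lemma 9.** *Let $j$ be the first nonintegral coordinate of $z\in K$. For each $\theta\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$, some $z'\in K$ has $z'_j=\theta$ and agrees with $z$ before position $j$.*

**Proof.** By Lemma 2, it suffices to find an integral $z'$ satisfying (4)–(6). An integral $c$ satisfying (4) extends to a solution of (5) by taking $\sigma=(k_3-k_4)e_\ell$. An integral solution of (4) and (5) extends to one of (6), because (5) implies $\sum_\ell|\sigma_\ell|\le k_3+k_4$. So we need only treat the part of $z=(c,t,u)$ containing position $j$.

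If this part is $c$, restrict (4) to the box $[\lfloor c\rfloor,\lceil c\rceil]$. The constraint matrix is totally unimodular. Hence $c$ is a convex combination of integral solutions in this box, and both roundings of $z_j$ occur among them.

If this part is $t$, then $c$ is integral. On the box $[\lfloor\sigma\rfloor,\lceil\sigma\rceil]$, no coordinate changes sign. So (5) becomes an equation on the sum of all coordinates together with a bound on the sum of a fixed subset. This matrix is also totally unimodular, and the same argument applies.

Finally, suppose $z_j=u_i$, so that $c$ and $\sigma$ are integral. Take $p$ as in (6), and suppose $\theta=\lceil u_i\rceil$. Roundability gives an integral $p'\in k_1\operatorname{conv}U+k_2\operatorname{conv}V$ between $\lfloor p\rfloor$ and $\lceil p\rceil$ with $p'_i=\lceil p_i\rceil$.

The bounds in (6) are integers. They therefore still hold before position $i$ when $p$ is replaced by $p'$, and they hold for $\lceil u_i\rceil-\lceil p_i\rceil$. Choose the later coordinates of $u$ to be integers satisfying (6). The case $\theta=\lfloor u_i\rfloor$ is symmetric. □

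Put $d_j=(N!+1)^{N-j}$ for $j=1,\dots,N$. These integers have $O(N^2\log N)$ bits. Let $\mathcal R$ be the family of supports of the rows of $A$, and write $x(S)=\sum_{j\in S}x_j$. Consider the packing system

$$x(R)\le d(R)\quad(R\in\mathcal R),\qquad x\le2d,\qquad x\ge0,\tag{10}$$

and the covering system

$$x(S)\ge d(S)-d(R\setminus S)\quad(S\subseteq R\in\mathcal R),\qquad x\ge0.\tag{11}$$

**Theorem 10.** *If $A(U,V)x\le\mathbf 1$ is TDI and $q=0$, then* (10) *and* (11) *are TDI. Each can be separated with one call to the row oracle of $A$. An integral optimal dual solution for maximizing $\mathbf 1x$ over* (10), *or for minimizing $\mathbf 1x$ over* (11), *consists of two rows of $A$ with sum $\mathbf 1$.*

**Proof.** We first show that

$$Ax\le0,\qquad -d\le x\le d\tag{12}$$

is TDI. For integral $w$, its dual problem is

$$\rho(w)=\min\Bigl\{\sum_jd_j|w_j-z_j|:\ z\in K\Bigr\}.$$

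Let $z=yA$, with $y\ge0$, attain this minimum. Suppose that $z$ has a first nonintegral coordinate $j$. Lemma 9 gives $z'=y'A$, with $y'\ge0$, which agrees with $z$ before $j$ and in which $z_j$ is rounded towards $w_j$.

The vector $(y'-y,\,z'-z)$ lies in the kernel of $[A^{\mathsf T}\ \ {-I}]$. It is a sum of kernel vectors of minimal support that conform to it in sign. Choose one of them, $(\gamma,\zeta)$, with $\zeta_j\ne0$. Then $\zeta_i=0$ for $i<j$, and Cramer's rule gives $|\zeta_i|\le N!\,|\zeta_j|$ for all $i$.

For small $\delta>0$ we have $y+\delta\gamma\ge0$, and so $z+\delta\zeta\in K$. This move changes the objective by at most

$$\delta|\zeta_j|\Bigl(-d_j+N!\sum_{i>j}d_i\Bigr)<0,$$

a contradiction. Thus $z$ is integral, and by hypothesis it is a sum of rows. These rows, with multipliers $(w-z)^+$ and $(w-z)^-$ on the bounds, form an integral optimal dual solution for (12).

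System (10) is a translate of (12), so it is TDI and has the same optimal dual solutions. Since $\rho(\mathbf 1)=0$, an optimal solution for $w=\mathbf 1$ uses none of the bounds. Theorem 3(ii) gives its form.

For (11), the minimum of $wx$ is finite exactly when $w\ge0$. Let $w\ge0$ be integral, take $z$ as above, and write $z$ as a sum of rows with supports $R_1,\dots,R_k$. Delete each $j$ from $(z_j-w_j)^+$ of the sets containing it, obtaining sets $S_i\subseteq R_i$. Each $j$ now lies in $\min\{z_j,w_j\}$ sets. This gives an integral feasible dual solution of value

$$\sum_i\bigl(d(S_i)-d(R_i\setminus S_i)\bigr)=wd-\rho(w).$$

If $x^*$ maximizes $wx$ over (12), then $d-x^*$ satisfies (11) and has the same value. Hence (11) is TDI.

For $w=\mathbf 1$ the optimal value is $\sum_jd_j$. An integral feasible dual solution consists of disjoint sets $S_i\subseteq R_i$. It reaches this value only if $S_i=R_i$ for all $i$ and the sets cover every coordinate. Theorem 3(ii) again gives its form.

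To separate (10), check the bounds and call the oracle at $x-d$. To separate (11), check $x\ge0$ and note that the smallest slack among the sets $S\subseteq R$ is

$$\sum_{j\in R}\min\{x_j-d_j,\ d_j\}.$$

One oracle call minimizes this over $R\in\mathcal R$. □

With these separation routines, the oracle bound of Theorem 4 and the hardness in Theorem 6 therefore hold for TDI systems $Bx\le b,\ x\ge0$ and $Bx\ge b,\ x\ge0$, where $B$ is a 0–1 matrix and $b$ is integral.

Some freedom in $b$ is necessary in the packing case. For $b=\mathbf 1$, the TDI packing systems come from perfect graphs, and integral dual solutions can be found by [9]. Our argument does not settle the covering case with $b=\mathbf 1$, that is, clutters with the max-flow min-cut property.

## 5. Testing implicit systems

For explicitly listed systems, recognizing total dual integrality is co-NP-complete (Ding, Feng and Zang [6]; see Pap [14] for cones). In that setting Chandrasekaran's algorithm removes the need to guess a dual solution. For path systems both quantifiers in the definition are needed.

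**Theorem 11.** *Deciding whether a path system is TDI is $\Pi_2^p$-complete.*

**Proof.** By the reduction preceding Lemma 5, it suffices to consider objectives satisfying (9). This condition can be checked, and the optimal value computed, in polynomial time. An integral optimal dual solution for such an objective is a list of fewer than $N$ paths. So the problem is in $\Pi_2^p$.

It is $\Pi_2^p$-complete to decide whether every assignment to the distinguished variables of a 3-CNF formula extends to a satisfying assignment [16]. Lemma 5 completes the proof. □

## References

[1] D.L. Applegate, W. Cook and S.T. McCormick, "Integral infeasibility and testing total dual integrality", *Oper. Res. Lett.* **10**, 37–41 (1991).

[2] K. Bérczi and T. Schwarcz, "Complexity of packing common bases in matroids", *Math. Programming* **188**, 1–18 (2021).

[3] R. Chandrasekaran, "Polynomial algorithms for totally dual integral systems and extensions", *Ann. Discrete Math.* **11**, 39–51 (1981).

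[4] D. Dadush, L.A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model", arXiv:2606.11820 (2026).

[5] A. Del Pia, "0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems", arXiv:2610.10911 (2026).

[6] G. Ding, L. Feng and W. Zang, "The complexity of recognizing linear systems with certain integrality properties", *Math. Programming* **114**, 321–334 (2008).

[7] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs", *Ann. Discrete Math.* **1**, 185–204 (1977).

[8] F.R. Giles and W.R. Pulleyblank, "Total dual integrality and integer polyhedra", *Linear Algebra Appl.* **25**, 191–196 (1979).

[9] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[10] A. Higashitani, "Non-normal very ample polytopes and their holes", *Electron. J. Combin.* **21**(1), P1.53 (2014).

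[11] P.M. Jensen and B. Korte, "Complexity of matroid property algorithms", *SIAM J. Comput.* **11**, 184–190 (1982).

[12] L. Lovász, "The matroid matching problem", in: *Algebraic Methods in Graph Theory*, Vol. II, North-Holland, Amsterdam, 1981, 495–517.

[13] N. Megiddo and C.H. Papadimitriou, "On total functions, existence theorems and computational complexity", *Theoret. Comput. Sci.* **81**, 317–324 (1991).

[14] J. Pap, "Recognizing conic TDI systems is hard", *Math. Programming* **128**, 43–48 (2011).

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, Berlin, 2003.

[16] L.J. Stockmeyer, "The polynomial-time hierarchy", *Theoret. Comput. Sci.* **3**, 1–22 (1976).
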